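# When Is It Safe to Iterate Cross-Task Self Training?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two systems can be retrained, round after round, on those outputs that satisfy a constraint linking their tasks. We ask whether a correct constraint can thereby ruin two accurate systems, and answer in the limit of unlimited data. Suppose the constraint links each label to at most $d$ others and each round's data replace the old. Then a per-token error rate below $1/(12d+1)$ grows by at most a constant factor, for every sentence length, label set and number of rounds. The order $1/d$ is optimal. If the old data are kept, as in the original algorithm, arbitrarily small noise can end in a system that mislabels every token, even when $d=1$.

## 1 Introduction

A constraint that the true outputs always satisfy looks like a harmless filter for training data. Daumé III (2008) uses such constraints to let a chunker and a named entity recognizer teach each other. Both label a sentence, and the sentence is used for training if the two labelings are compatible. The last line of that algorithm invites the user to repeat the process. We ask what happens to a user who never stops.

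To see the danger, take the rule that an entity must lie inside a noun phrase, and a sentence that contains neither.

| | Do | not | go | there | just | yet |
|---|---|---|---|---|---|---|
| **NER guess** | O | O | O | Ent | O | O |
| **Chunk1** | Out | Out | Out | Out | Out | Out |
| **Chunk2** | NP | NP | NP | NP | NP | NP |

Chunk1 is correct, but its partner's slip gets it rejected. Chunk2 is wrong on every word, and is accepted whatever its partner says. So each system's mistakes reward the other for being permissive. Those mistakes are also being filtered out, and the outcome depends on which effect is faster. On a long sentence nearly every output contains mistakes, so it is of little use to track whether the whole output is right.

Section 2 gives background. Section 3 defines the model and shows that, for local constraints, training on fresh data is safe forever. Section 4 shows that safety is lost when the constraint is too wide or the old data are kept, and then considers restricted learners. The chunking problem above serves as a running example. All proofs are in Appendix A.

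## 2 Background

Learning with hints descends from co-training (Blum and Mitchell, 1998). Daumé III (2008) measures a constraint by its *discrimination*, the reciprocal of an acceptance probability. His two-sided result asks for discrimination quadratic in the number of outputs or, for Hamming loss, in the sentence length times the number of labels. The argument is sketched for one filtered batch. Zhang et al. (2023) likewise compute the error of one batch selected by cross-task agreement. Neither follows the predictors through many rounds.

Work on self-consuming models does study many rounds. Retraining is locally stable when enough real data are mixed in (Bertrand et al., 2024), and accumulating data can prevent a collapse that replacing data would cause (Gerstgrasser et al., 2024). A fixed reward or verifier eventually imposes its own preferences (Ferbach et al., 2024; Yi et al., 2025). In our setting each model's verifier is the other model, which is noisy and changes every round.

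## 3 Model

Fix a sentence. The two tasks label disjoint finite sets of *positions* $V_1$ and $V_2$, and $V=V_1\cup V_2$. Each position has finitely many labels. We write $y$ and $z$ for the two outputs, and $0$ for the true label at any position or for an entirely true output. The constraint $\chi(y,z)\in\{0,1\}$ is always assumed *correct*, meaning $\chi(0,0)=1$.

**Definition 1.** The constraint has *degree* $d\ge1$ if it is a conjunction of clauses, and there is a graph $G$ on $V$, of maximum degree at most $d$, in which any two positions read by the same clause are adjacent.

Rules that inspect a bounded window of tokens have bounded degree, however long the sentence is.

> **Running Example.** There are $n$ tokens. The chunker's labels are Out (outside a noun phrase), NP (inside one) and NNP (a proper noun inside one). The entity labels are O and Ent. The truth is (Out, O) throughout. The two rules of Daumé III (2008) forbid (NNP, O) and (Out, Ent), so $d=1$. Initially tokens are labeled independently, and each wrong label has probability $\epsilon$.

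### 3.1 Two Ways to Iterate

We start with a pool of noisily labeled data for each task.

1. Fit a predictor $p$ to the first pool and $q$ to the second.
2. For each unlabeled sentence, draw $y\sim p$ and $z\sim q$ independently. Accept the pair if $\chi(y,z)=1$.
3. **Keep:** add the accepted outputs to their pools. **Replace:** make them the new pools.
4. Return to step 1.

Keep is the original two-sided algorithm, run with sampled predictions. We work in the population limit, where each predictor equals its pool's conditional distribution given the sentence. This idealization is common in the study of retraining (Ferbach et al., 2024; Hardt, 2026), and it lets us treat each sentence separately. Put

$$a_t(y)=\sum_z q_t(z)\chi(y,z),\qquad b_t(z)=\sum_y p_t(y)\chi(y,z),\qquad Z_t=\sum_y p_t(y)a_t(y).$$

We assume $Z_0>0$. An accepted pair has law $\mu_t=p_tq_t\chi/Z_t$. Replace takes the two marginals of $\mu_t$:

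$$p_{t+1}=p_t\,\frac{a_t}{Z_t},\qquad q_{t+1}=q_t\,\frac{b_t}{Z_t}. \tag{1}$$

For Keep, let $W_0>0$ be the size of each initial pool relative to the unlabeled set, all three having the same distribution of sentences. Then

$$p_{t+1}=p_t\,\frac{W_t+a_t}{W_{t+1}},\qquad q_{t+1}=q_t\,\frac{W_t+b_t}{W_{t+1}},\qquad W_{t+1}=W_t+Z_t. \tag{2}$$

We write $\mathrm{err}_t(v)$ for the probability that position $v$ is mislabeled under $p_t$ or $q_t$.

### 3.2 Analysis

If whole sentences are usually right, safety is easy.

**Proposition 1.** *Let $e_t=p_t(y\ne0)+q_t(z\ne0)$. If $e_0\le1$, then $e_t$ never increases, under Keep or Replace, for any correct constraint.*

With independent token noise $\epsilon$, this covers only sentences of length $O(1/\epsilon)$. For longer ones we need a local measure of how much error the filter lets through.

**Definition 2.** The *leak* is at most $\lambda$ if the following holds for every nonempty connected set $K$ in $G$, and every labeling $w$ of $V$ that is true on $K$ and its neighbors:

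$$\mu_0\{w' : w'=w\text{ outside }K,\ w'\text{ is wrong everywhere on }K\}\le\lambda^{|K|}\mu_0(w).$$

Suppose each initial predictor errs at each position with probability at most $\epsilon$, conditional on its other labels. Then the leak is at most $\epsilon/(1-\epsilon)$, for every correct constraint. Indeed, the inequality holds for $p_0q_0$, by correcting one position at a time. And if some $w'$ in the set is compatible then so is $w$, because a clause that meets $K$ reads only true labels in $w$.

Poor predictors can also have small leak. Let $\chi$ be token-wise equality. Let each predictor label tokens independently with accuracy $\gamma$, spreading its errors evenly over $L$ labels. The leak is then $(1-\gamma)/(\gamma\sqrt L)$.

**Definition 3.** An output $y$ has a *detectable error* at $v$ if $y$ is wrong at $v$ and $(y,0)$ violates a clause that reads $v$. The definition for $z$ is symmetric.

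One-sided learning, which has gold labels for the other task, rejects exactly the outputs that contain a detectable error.

**Theorem 1.** *Suppose $\chi$ has degree $d$ and the leak is at most $\lambda\le1/(12d)$. Then, under Replace:*

*(a) for all $t\ge1$ and $v\in V$,*
$$\mathrm{err}_t(v)\le\lambda e^{7d\lambda}\le2\lambda;$$

*(b) the probability of a detectable error at $v$ in round $t\ge1$ is at most $2\lambda(2d\lambda)^{t-1}$;*

*(c) $p_t$ and $q_t$ converge, and $Z_t\to1$.*

The bounds involve neither the sentence length nor the number of labels. By (a), token noise $\epsilon\le1/(12d+1)$ never exceeds $\epsilon(1+O(d\epsilon))$. The leading term cannot be improved, since the trivial constraint changes nothing. By (b), two noisy systems eliminate, at a geometric rate, every error that gold hints would have caught.

> **Running Example.** Take $\epsilon=0.01$, so the chunker starts with 2% token error. Under Replace its error stays below 2.4% forever, for every $n$. It matters that both systems learn. If the recognizer is frozen, each round multiplies the odds of NP against Out by $1/(1-\epsilon)$, and the chunker's error tends to 100%.

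The proof unrolls the rounds into a tree of accepted pairs. The root's degree grows with $t$, so a direct count of connected sets of errors eventually diverges. However, an error that needs its partner's help must have found that help in every earlier round. This makes the sum over the root's children geometric.

## 4 Limits of Safety

### 4.1 Wide Constraints

**Theorem 2.** *For every $0<\epsilon\le1/2$ and $n\ge2/\epsilon$, there is a correct constraint on two sequences of $n$ ternary labels, with independent initial token errors of probability $\epsilon$, for which Replace gives*
$$p_t(\text{all $n$ labels are wrong})\to1.$$

Take $\epsilon=2/n$ and $d=2n-1$. The leak is at most $4/(d-3)$, so the threshold in Theorem 1 is optimal up to a constant factor. The constraint is recognized by an automaton whose size does not depend on $n$. Being finite-state is therefore no substitute for being local.

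### 4.2 Keeping the Old Data

Keep takes smaller steps than Replace and never discards the labeled data, so one might expect it to be the safer of the two.

**Theorem 3.** *Fix any $0<\epsilon\le1/3$ and $W_0>0$. There is a constant $C$ such that, in the running example under Keep,*
$$p_t(\text{every token is labeled NP})\ge1-\frac{12W_0}{n}$$
*for all sufficiently large $n$ and all $t\ge Cn$.*

The reason is that ordinary outputs are accepted with probability exponentially small in $n$, so they barely alter a pool that still holds the initial data. The recognizer is in effect frozen. Meanwhile the all-NP output is always accepted, and it multiplies until it fills the chunker's pool.

> **Running Example.** With $\epsilon=0.01$ and $n$ large, the same systems and constraint give at most 2.4% chunking error under Replace and nearly 100% under Keep. The discrimination is $(1-\epsilon)^{-n}$ in both cases.

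### 4.3 Restricted Learners

So far the learner has reproduced its pool exactly. A *token-wise* learner returns the product of the pool's single-position marginals. A *Markov* learner returns the first-order chain, with position-dependent transitions, that matches the pool's marginals on adjacent tokens. Both are maximum likelihood fits.

**Theorem 4.** *Let $\Delta\le d^2+1$ bound the size of every ball of radius two in $G$. Suppose both learners are token-wise and $\mathrm{err}_0(v)\le\epsilon\le1/(16\Delta)$ for all $v$. Then $\mathrm{err}_t(v)\le2\epsilon$ for all $t$ and $v$, under Keep or Replace.*

**Theorem 5.** *For every $0<\epsilon\le1/10$ and $0<\delta<1/2$, there is a correct constraint of degree five, with at most six labels per position and independent initial token errors of probability at most $3\epsilon$, with the following property. After two rounds of Replace with Markov learners, the first predictor has average token error at least $1-2\delta$.*

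Safety is thus not monotone in the learner's capacity. In the table, "safe" means that for bounded degree and small noise, the error stays within a constant factor of the noise at all lengths and rounds.

| Learner | Replace | Keep |
|---|---|---|
| Exact | safe (Theorem 1) | can collapse (Theorem 3) |
| Markov | can collapse (Theorem 5) | not settled here |
| Token-wise | safe (Theorem 4) | safe (Theorem 4) |

## 5 Discussion

We have shown that two systems can train each other indefinitely through a local constraint, with no further labeled data, and stay accurate. To our knowledge this is the first guarantee for cross-task self training that is uniform in both the length and the number of rounds.

The closest multi-round results are convergence conditions for interacting self-consuming models (Zhang, Wei and Zhang, 2026). These rely on a sufficient share of real data or on a bound on distribution sensitivity. Theorem 1 uses no real data after the start. Nor can it come from a contraction, since every pair of predictors with mutually compatible supports is a fixed point. Theorem 3 reverses the ranking of Gerstgrasser et al. (2024). There is no conflict: their errors come from unfiltered sampling noise, and ours come from selection.

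Update (1) is the growth transformation of Baum and Eagon (1967), or equivalently a discrete replicator dynamic. Its token-wise form is related to the evolutionary model of Livnat et al. (2014), which concerns satisfying a constraint. We ask *which* satisfying outputs survive. Regions of attraction for pure equilibria (Panageas and Piliouras, 2016; Hirota, 2026) do not settle this, since here the truth may have exponentially small probability and need not attract. Our proof of Theorem 1 borrows the erasure argument of Peierls (1936), and counts trees in the manner of Moser and Tardos (2010).

The population limit is a real restriction. The collapse in Theorem 3 begins from an output of probability $\epsilon^n$. It rules out a general guarantee for Keep, but does not predict failure on a corpus of ordinary size. Natural next steps are finite samples, parameters shared between sentences, and a version of Theorem 1 for three or more tasks.

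## A Proofs

### Proof of Proposition 1

For any law on pairs, one minus the sum of the two sentence error rates equals $\Pr[\text{both right}]-\Pr[\text{both wrong}]$. Conditioning on $\chi=1$ multiplies the first term by $1/Z_t$ and the second by at most $1/Z_t$. So under Replace, $1-e_{t+1}\ge(1-e_t)/Z_t\ge1-e_t$. Keep mixes the old and filtered marginals with the same weight in both tasks, so the conclusion carries over. ∎

### Proof of Theorem 1

By symmetry we treat $v\in V_1$.

**Step 1: a tree.** A node of *order* $s$ has $s$ children, of orders $0,\dots,s-1$. Each node has a *side*, 1 or 2, opposite to that of its parent. A *configuration* gives each node $r$ a labeling $w_r$ of all of $V$. The part of $w_r$ belonging to the task on $r$'s side is *visible*.

A configuration is *valid* if the visible parts of every parent and child are compatible. Give each valid configuration probability proportional to its weight $\prod_r\mu_0(w_r)$.

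We claim that the visible part of a root of order $t-1$ has law $p_t$ on side 1, and $q_t$ on side 2. For $t=1$ this is (1). In general, by induction, summing out the subtree of the child of order $j-1$ contributes a factor proportional to $a_j(y)$. So the root has law proportional to $p_1(y)\prod_{j=1}^{t-1}a_j(y)$, which is $p_t$ by (1). Side 2 is the same. From now on the root has side 1 and order $t-1$.

**Step 2: erasing errors.** A *site* is a pair $(r,u)$ of a node and a position. Two sites *face* each other if both are visible, their nodes are adjacent in the tree, and their positions are adjacent in $G$.

Fix a valid configuration. A *cluster* is a $G$-connected component of the wrong sites of one node. A site is *detectable* if its node's visible part has a detectable error there. A cluster is detectable if it contains such a site. We need two facts.

*(i) A detectable site faces a wrong site in every child of its node.* Some clause reading the site fails against the truth but holds against the child. The child must therefore be wrong at a visible position that this clause reads.

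Call a set $R$ of sites *closed* if it is a union of clusters and contains every detectable cluster that has a site facing $R$.

*(ii) Resetting a closed set to the truth leaves the configuration valid.* Consider a clause on a tree edge $rr'$. The wrong sites it reads at $r$ lie in a single cluster, and likewise at $r'$. If none of these sites is reset, the clause is unaffected. If all are reset, it reads the truth. Otherwise, say, a nonempty set at $r$ is reset and a nonempty set at $r'$ remains. These sets face each other, so the cluster at $r'$ is not detectable. Hence the clause holds with the truth in place of $r$.

**Step 3: exploration.** Suppose the root is wrong at $v$. Start with $R$ consisting of that site. Apply the following moves as long as possible, breaking ties by a fixed rule, and use B only when A is unavailable.

- **A.** Suppose a wrong site outside $R$ either neighbors some $\sigma\in R$ within one node, or faces some $\sigma\in R$ from the parent of $\sigma$'s node. Add it to $R$.
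- **B.** Suppose some $\sigma\in R$ faces a site of a detectable cluster outside $R$, in a child $r$ of $\sigma$'s node. Choose a simple path within the cluster from that site to a detectable site $\tau$. By (i), choose in each child of $r$ a wrong site facing $\tau$. Add the path and these chosen sites to $R$.

The sites added by one move form a *bundle attached to* $\sigma$.

The key point is that every site added by B is new. Since A is unavailable, $R$ is a union of clusters, so the path misses $R$. If a chosen site in a child of $r$ were already in $R$, then $\tau$ would face it from its parent node, and A would be available.

When the exploration stops, $R$ is closed.

**Step 4: counting.** Let $\mathcal B(\sigma)$ be the family of all bundles that could be attached to $\sigma$ in any configuration. Move A contributes at most $2d$ singletons. For a child of order $s$ and a path of $\ell$ sites, move B contributes at most $d^{\ell+s}$ bundles, each of size $\ell+s$. There is at most one child of each order. With $h=2d\lambda\le1/6$,

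$$\sum_{B\in\mathcal B(\sigma)}(2\lambda)^{|B|}\le2h+\sum_{s\ge0}\sum_{\ell\ge1}h^{\ell+s}=2h+\frac{h}{(1-h)^2}\le7d\lambda. \tag{3}$$

Define a finite *record* at $\sigma$ recursively. It consists of $\sigma$, a possibly empty subset of $\mathcal B(\sigma)$, and a record at each site of each chosen bundle. Its size is its number of sites, counted with multiplicity.

Let $F_k(\sigma)$ be the sum of $\lambda^{\text{size}}$ over records at $\sigma$ of depth at most $k$. Then $F_0=\lambda$, and by induction and (3),

$$F_{k+1}(\sigma)=\lambda\prod_{B\in\mathcal B(\sigma)}\Big(1+\prod_{\tau\in B}F_k(\tau)\Big)\le\lambda e^{7d\lambda}\le2\lambda. \tag{4}$$

The exploration produces a record with no repeated site, so its size is $|R|$. Fix such a record. It determines $R$, and hence the clusters that make up $R$.

Map each configuration producing this record to the configuration obtained by resetting $R$. By (ii), the image is valid. Applying Definition 2 to one cluster at a time, the preimages of a given image have total weight at most $\lambda^{|R|}$ times its weight. So the record has probability at most $\lambda^{|R|}$. Summing over records with (4) proves (a).

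**Step 5: detectable errors.** Suppose the root's error at $v$ is detectable. By (i), it faces a wrong site in each of the root's $t-1$ children. Choose one in each child by a fixed rule; there are at most $d^{t-1}$ possible outcomes. Start the exploration from these sites together with the root site.

Steps 3 and 4 apply unchanged, and now produce $t$ records with disjoint sites. The probability is therefore at most $d^{t-1}(2\lambda)^t$, which is (b).

**Step 6: convergence.** By Definition 2, erasing a cluster preserves positive $\mu_0$-probability. So $\mu_0(0,0)>0$, and by induction $p_t(0),q_t(0)>0$ for all $t$. In particular $a_t(0)>0$.

If $\chi(0,z)=0$, then $z$ has a detectable error. So (b) gives $\sum_t(1-a_t(0))<\infty$, and hence $\prod_{t\ge1}a_t(0)>0$. Since

$$1\ge p_{T+1}(0)=p_1(0)\prod_{t=1}^T\frac{a_t(0)}{Z_t},$$

we get $\prod_tZ_t>0$, and thus $\sum_t(1-Z_t)<\infty$. The total variation distance between $\mu_t$ and $p_tq_t$ is $1-Z_t$. So both sequences of marginals are Cauchy, which proves (c). ∎

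### Proof of Theorem 2

Use labels $\{0,+,-\}$, and give each wrong label initial probability $\epsilon/2$. The *sign* of a sequence is its first nonzero label, or $0$ if there is none. Call $y$ *special* if it is all $+$ or all $-$. Let $\chi(y,z)=1$ exactly when $y$ is special or the two signs agree.

Let $S$ be the mass of special outputs under $p_t$. Let $P_0,P_+,P_-$ be the masses of the other outputs, by sign, and let $Q_0,Q_+,Q_-$ be the masses of the signs under $q_t$. By symmetry, $P_+=P_-$ and $Q_+=Q_-\le1/2$ in every round. Update (1) reads

$$S'=\frac SZ,\qquad P_i'=\frac{P_iQ_i}{Z},\qquad Q_i'=\frac{Q_i(P_i+S)}{Z}.$$

Initially $P_0=Q_0=(1-\epsilon)^n\le e^{-2}$ and $0<S\le2\cdot4^{-4}$. So $P_0\le P_+$ and $Q_0\le Q_+$, and the update preserves this pair of inequalities. Thus every $Q_i$ stays at most $1/2$, and the odds $S/(1-S)$ at least double each round. ∎

### Proof of Theorem 3

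Let $y^\circ$ be the all-NP output, and let $j(y)$ count the tokens of $y$ not labeled NP. Since $\epsilon\le1/3$,

$$a_t(y^\circ)=1,\qquad a_0(y)\le(1-\epsilon)^{j(y)},\qquad b_0(z)\le(1-\epsilon)^n.$$

By (2), the masses $m_t=W_tp_t$ satisfy $m_{t+1}=m_t(1+a_t/W_t)$. Set

$$C=1+\left\lceil\frac{\log(1/\epsilon)}{\log(1+1/(4W_0))}\right\rceil,\quad T=Cn,\quad\theta=1-\frac\epsilon2,\quad\kappa=\frac{\log(1+\theta/W_0)}{\log(1+1/W_0)}<1.$$

By concavity, $1+\theta x\le(1+x)^\kappa$ for $0\le x\le1/W_0$. Constants below depend only on $\epsilon$ and $W_0$, and $n$ is large.

*The recognizer barely moves.* We show by induction that $q_t\le(1+\epsilon/2)q_0$ pointwise for $t\le T$. Assume this through round $t\le T$. For $s\le t$ we then have $a_s(y)\le(1+\epsilon/2)(1-\epsilon)^{j(y)}$.

If $j(y)\ge\sqrt n$, it follows that
$$m_s(y)\le m_0(y)\exp\!\big(2T(1-\epsilon)^{\sqrt n}/W_0\big)\le2m_0(y).$$

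If $1\le j(y)<\sqrt n$, the acceptance probabilities of $y$ through round $t$ are at most $\theta$. Since $m_s(y^\circ)\le W_0+T$,
$$\frac{m_s(y)}{m_0(y)}\le\left(\frac{m_s(y^\circ)}{m_0(y^\circ)}\right)^{\kappa}\le\big((1+T/W_0)\,\epsilon^{-n}\big)^\kappa.$$
Outputs of this second kind have total initial probability at most $(2n+1)^{\sqrt n}\epsilon^{n-\sqrt n}$. So their total mass is at most $\eta_n=\epsilon^{(1-\kappa)n}e^{O(\sqrt n\log n)}$.

Because $Z_s\ge p_s(y^\circ)$, the two cases give
$$b_s(z)-Z_s\le\sum_{y\ne y^\circ}p_s(y)\chi(y,z)\le2b_0(z)+\eta_n/W_0\le e^{-cn}$$
for some $c>0$. By (2), $q_{t+1}\le(1+e^{-cn}/W_0)^{T+1}q_0\le(1+\epsilon/2)q_0$. This closes the induction.

*The output $y^\circ$ takes over.* The same two cases show that the mass outside $y^\circ$ is at most $3W_0$ through round $T$. So $M_t=m_t(y^\circ)$ satisfies
$$M_{t+1}\ge M_t+\frac{M_t}{M_t+3W_0},\qquad M_0=W_0\epsilon^n.$$
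While $M_t\le W_0$, it grows by a factor of at least $1+1/(4W_0)$ per round. It therefore reaches $W_0$ by round $(C-1)n$, and then gains at least $1/4$ per round. Hence $M_T\ge n/4$ and $p_T(y^\circ)\ge1-12W_0/n$. Finally, $p_t(y^\circ)$ never decreases, because $a_t(y^\circ)=1\ge Z_t$. ∎

### Proof of Theorem 4

We use the following form of the local lemma (Haeupler, Saha and Srinivasan, 2011). Let finitely many events $B_i$ be determined by independent variables, and write $\sim$ for sharing a variable. Suppose $x_i\in[0,1)$ and $\Pr[B_i]\le x_i\prod_{j\ne i,\,B_j\sim B_i}(1-x_j)$. Then every event $E$ determined by these variables satisfies
$$\Pr[E\mid\text{no }B_i\text{ occurs}]\le\Pr[E]\prod_{B_j\sim E}(1-x_j)^{-1}.$$

Assume inductively that all errors are at most $2\epsilon$ through round $t$, and fix $s\le t$. Let $B_v$ be the event that $v$ is wrong and some clause reading $v$ fails. Let $\beta_s(v)\le2\epsilon$ be its probability in round $s$. By correctness, $\chi=1$ exactly when no $B_v$ occurs.

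The event $B_v$ shares variables only with events $B_u$ for $u$ in the ball $N(v)$ of radius two. Take $x_u=2\beta_s(u)$. Then $\sum_{u\in N(v)}x_u\le4\epsilon\Delta\le1/4$, so the lemma applies. For the event that $v$ is wrong and $B_v$ does not occur, it gives

$$\mu_s(v\text{ is wrong})\le\frac{\mathrm{err}_s(v)-\beta_s(v)}{1-2\sum_{u\in N(v)}\beta_s(u)}\le\mathrm{err}_s(v)-\beta_s(v)+6\epsilon\sum_{u\in N(v)}\beta_s(u).$$

The new marginal mixes the old one with that of $\mu_s$. The weight on $\mu_s$ is $\alpha_s=1$ for Replace and $\alpha_s=Z_s/W_{s+1}$ for Keep. Put $A(v)=\sum_{s\le t}\alpha_s\beta_s(v)$ and $A=\max_vA(v)$. Summing over $s$,
$$\mathrm{err}_{t+1}(v)+A(v)\le\epsilon+6\epsilon\Delta A\le\epsilon+A/2.$$
At a maximizing $v$ this gives $A\le2\epsilon$. Hence $\mathrm{err}_{t+1}(v)\le2\epsilon$ for every $v$. ∎

### Proof of Theorem 5

*The construction.* Divide $n=kL$ tokens into $k$ blocks of length $L$. Token $i$ has label $(s_i,e_i)\in\{0,1\}^2$ in the first task and $(u_i,e_i')\in\{0,1,2\}\times\{0,1\}$ in the second. Initially all coordinates are independent and take each nonzero value with probability $\epsilon$. The constraint requires the following.

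- Both $s$ and $u$ are constant on each block $j$, with values $S_j$ and $U_j$. We set $S_j=U_j=0$ outside $1,\dots,k$.
- $U_j=1$ exactly when $S_{j-1}=0$ and $S_j=1$. Also, $U_k\ne1$.
- $U_j=2$ exactly when $U_{j-1}=1$, and in that case $S_j=1$.
- $e_i=e_i'$ whenever $s_i=0$.

Each clause reads at most two adjacent tokens, so the degree is five. The accepted strings $S$ are those whose runs of ones have length at least two, and $S$ determines $U$.

*The first round.* Under $\mu_0$, the string $S$ has probability proportional to $\omega^{\#\text{runs}}\rho^{\#\text{ones}}$, where
$$\omega=\Big(\frac{\epsilon}{1-2\epsilon}\Big)^{2L}\le\frac1{64},\qquad\rho=\Big(\frac{\epsilon}{(1-\epsilon)(\epsilon^2+(1-\epsilon)^2)}\Big)^{L}\le\frac17.$$
Given $S$, the pairs $(e_i,e_i')$ are independent, with laws depending only on $s_i$. When $s_i=0$, their common value is $1$ with probability $\gamma=\epsilon^2/(\epsilon^2+(1-\epsilon)^2)\le1/2$.

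By erasing it, we see that a given run of $\ell$ blocks occurs with probability at most $\omega\rho^\ell$. Hence
$$\mu_0(S_j=1)\le\tfrac18,\qquad\mu_0(S_j=1,\,S_{j+1}=0)\le2\omega\rho^2.$$
For $1\le j<k$, the four values $S_{j-1},\dots,S_{j+2}$ all vanish with probability at least $1/2$. Inserting a run there gives $\mu_0(S_j=S_{j+1}=1)\ge\omega\rho^2/2$. So $\mu_0(S_{j+1}=1\mid S_j=1)\ge1/5$.

Under the fitted chain $p_1$, the sequence $s$ is Markov with the adjacent marginals of $\mu_0$. Given $s$, the $e_i$ are independent with the same laws as before. Thus
$$p_1(s\equiv1)\ge(\omega\rho^2/2)\,5^{-k}.$$

Under $\mu_0$, a step from $U_j=0$ to $U_{j+1}\ne0$ requires $S_j=0$ and $S_{j+1}=1$. Also, $S_j=0$ implies $U_j=0$. So, for either value of the last $e'$ in block $j$, the fitted chain $q_1$ makes this step with probability at most $\mu_0(S_{j+1}=1\mid S_j=0)\le1/7$. Since $U_1=1$ forces $U_2=2$ and $U_3=0$,
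$$q_1\big(U=(1,2,0,\dots,0)\big)\ge(\omega\rho^2/2)\,(6/7)^k.$$

*The second round.* These two events together guarantee acceptance, so $Z_1\ge(\omega\rho^2/2)^2\,6^{-k}$.

For any fixed $z$, the $p_1$-probability of being compatible with $z$ while having $s_i=0$ on at least $\delta n$ tokens is at most $(1-\gamma)^{\delta n}$. Choose $L$ with $(1-\gamma)^{\delta L}\le1/12$. Then
$$\mu_1(s_i=0\text{ on at least }\delta n\text{ tokens})\le4\omega^{-2}\rho^{-4}\,2^{-k},$$
which is at most $\delta$ for large $k$. The chain $p_2$ has the same token marginals as $\mu_1$, so its average error is at least $(1-\delta)^2\ge1-2\delta$. ∎
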